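# Industrial targeting, market experimentation and long-run specialization: a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klimenko (2004) conjectured that firms experimenting on their own find a country's comparative advantage more reliably than an optimally targeting government. This paper examines the conjecture in a discounted Bernoulli bandit with \(M\) firms, independent beta priors and a unique favorite industry. When the best industry is not the favorite, an optimal government abandons it with probability \(\exp(-(\kappa+o(1))\sqrt M)\), where \(\kappa\) is explicit. In the market, news crosses at most one link of a connected network per period, and some firms know that they will begin receiving news late. If the network has diameter \(D\), every Nash equilibrium abandons the best industry with probability at most \(2e^{-cD}\), outside a set of states of arbitrarily small prior probability. Under a suitable truthful reporting rule the probability is at least \(e^{-C(D+\ln M)}\). In this sense the market is guaranteed to be more reliable at finding a hidden comparative advantage when \(D\gg\sqrt M\), and there is no such guarantee when \(D\ll\sqrt M\).

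*JEL classification:* F13; D83; D85; C73; O25

*Keywords:* Industrial targeting; Strategic experimentation; Multi-armed bandits; Networks

## 1. Introduction

A developing country usually has to discover what it is good at producing by trying. The trials can be directed by the government or left to entrepreneurs. A familiar argument for direction is that a pioneer pays for information which others use for free (Hausmann and Rodrik, 2003). Klimenko (2004) pointed to a consideration on the other side. A government is a single learner, and a single learner who discounts the future may rationally give up on the best alternative (Rothschild, 1974). Entrepreneurs have different experiences, so they are unlikely to give up all together. Klimenko conjectured that decentralized experimentation by many firms therefore comes closer to the full-information pattern of specialization, and left the formal analysis open.

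Neither side of this comparison can be solved explicitly. A government that runs many trials at once does not in general follow an index rule. Firms that watch one another can free ride, signal and herd, and their game may have many equilibria. Moreover, both regimes may be right with probability close to one in a large economy. A theorem saying that the market learns in the limit cannot rank them. One has to know how fast each probability of error vanishes.

This paper obtains those rates. The two regimes have the same \(M\) firms, the same success-or-failure technologies and the same independent beta priors, under which one industry is the favorite. The government directs every firm and observes every result. In the market each firm acts for itself, and news travels through a connected network at no more than one link per period. Each firm also has a chance, which may be arbitrarily small, of starting to receive news late, and it knows its starting date.

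The first result concerns the government. It initially places a number of firms of order \(\sqrt M\) in each industry other than the favorite. If one of those industries is in fact the best, it is abandoned with probability \(\exp(-(\kappa+o(1))\sqrt M)\). I compute \(\kappa\) for every exactly optimal policy.

The second result concerns the market. In every Nash equilibrium the probability of abandoning the best industry is exponentially small in the diameter \(D\) of the network. On arbitrary networks this holds outside a set of states of small prior probability. On networks of subexponential growth, such as lattices, it holds at every interior state without ties. The order of the exponent cannot be improved, up to an additive \(\ln M\): a truthful public survey can lead all firms to drop the best industry with probability at least \(\exp(-C(D+\ln M))\).

Together these results locate the boundary of the conjecture. If \(D/\sqrt M\to\infty\), the market is asymptotically more reliable at finding a hidden comparative advantage, whatever the firms hear about one another and whichever equilibrium they play. On arbitrary networks this holds outside a set of states of vanishing prior probability. If \(D/\sqrt M\to0\), the ranking depends on what is reported and can go either way.

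The main technical difficulty is that rational firms in distant places do not err independently, since one piece of bad news can eventually reach them all. I show that a firm with \(t\) periods of experience in the best industry is persuaded to leave it only with probability exponentially small in \(t\). In that time news travels a distance of order \(t\) at most. A covering argument then shows that any combination of such reversals that clears the whole network is exponentially unlikely in \(D\). The argument does not require a description of equilibrium behavior.

The closest work on the market side is Bala and Goyal (1998), who show that local observation can preserve enough independent experimentation for a large society to learn. Their agents are myopic and draw no inferences from their neighbors' choices. Zollman (2007) finds by simulation that sparse networks are more reliable in such a model. Mossel, Sly and Tamuz (2015) prove asymptotic learning by strategic agents with exogenous signals, using the independence of distant agents at early dates, an idea that I also use. Board and Meyer-ter-Vehn (2024) find density thresholds for learning by forward-looking experimenters when a success is conclusive. Smith (1991) and Camargo (2014) obtain complete learning in infinite populations of experimenters, and Immorlica et al. (2020) design limited observation so as to induce exploration. With private payoffs, equilibrium experimentation can exceed the efficient amount (Heidhues, Rady and Strack, 2015; Renault, Solan and Vieille, 2026). I know of no earlier comparison of the error exponents of a network market and an optimal planner.

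On the government's side, the square-root size of an optimal first-stage sample is known from two-stage clinical trials (Cheng, Su and Berry, 2003). What is added here is its validity for the fully sequential discounted problem and the resulting probability of permanent error. Sources of individual steps are credited in the proofs.

Section 2 sets out the model. Sections 3 and 4 analyze the government and the market. Section 5 compares them, and Section 6 concludes. Appendix A contains the remaining proofs.

## 2. The basic model

A small open economy has \(N\ge2\) industries and \(M\ge2\) firms. At each date \(t=0,1,\ldots\), each firm makes one trial in one industry. A trial in industry \(i\) yields 1 with probability \(p_i\) and 0 otherwise. Results are independent given the state \(p=(p_1,\ldots,p_N)\). Payoffs are discounted by \(\beta\in(0,1)\).

As in Klimenko (2004), \(p_i\) measures the match between technology \(i\) and local labor.¹ Under the common prior the variables \(\tilde p_i\) are independent. Each has a beta distribution with parameters \(a_i,b_i\ge1\), density \(f_i\) and mean \(\bar p_i=a_i/(a_i+b_i)\). Industry 1 is the *favorite*:
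\[
\delta_i:=\bar p_1-\bar p_i>0\qquad(i\ge2).
\]
I write \(P\) for probability under the prior and \(P_p\) for probability in state \(p\).

A state is *regular* if its coordinates are distinct and lie in \((0,1)\). In a regular state, \(k\) denotes the best industry and \(j\) the second best. A regular state is *hidden* if \(k\ne1\). The best industry is *abandoned* if only finitely many trials are ever made in it.

Under targeting, the government assigns all firms to industries at every date and observes all results. It maximizes expected discounted total output. Let \(A^{\rm gov}(p)\) be the probability of abandonment in state \(p\) under an optimal policy.

In the market, the firms are the vertices of a connected undirected network with distance \(d\) and diameter \(D\). Let \(B(v,r)\) be the set of firms within distance \(r\) of firm \(v\). Each firm observes its own results and may receive a message at the start of each date. A *reporting rule* specifies the messages, which take finitely many values at each date. It is *admissible* if the following conditions hold.

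**(R1) Some firms are connected late.** Firm \(v\) receives no message before a date \(\tau_v\), which it knows from the start. The \(\tau_v\) are independent of one another and of the state and results. They have a fixed common distribution on \(\{0,1,\ldots\}\) with unbounded support and an exponentially bounded tail.

**(R2) News has finite speed.** The message to \(v\) at date \(t\) is a function of the choices and results of firms \(w\) at past dates \(s\le t-d(v,w)\), and of the pairs \((\tau_w,\zeta_w)\) with \(d(v,w)\le t\). Each \(\zeta_w\) is a local noise variable, independent of all other primitives.

**(R3) Neighbors are visible.** For each neighbor \(w\), firm \(v\) is told the industry chosen by \(w\) at infinitely many dates.

Thus connected firms might see their neighbors' industries, their neighbors' books, noisy rumors, or delayed national statistics. The probability that \(\tau_v=0\) may be as close to one as desired.

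A *market* consists of a network, an admissible reporting rule and a Nash equilibrium, possibly mixed, in which each firm maximizes its own expected discounted output. Equilibria exist by the usual compactness argument, since actions are finite, private histories are countable and payoffs are discounted. Let \(A^{\rm mkt}(p)\) be the probability of abandonment in state \(p\).

Throughout, constants may depend on \(N\), the priors, \(\beta\) and the distribution of \(\tau_v\). Any other dependence is indicated.

The following lemma shows that abandonment is the appropriate measure of failure.

**Lemma 1.** *Under any optimal policy and in any market, for almost every state, all firms eventually remain in one common industry with probability one. Thus either the economy specializes completely in its best industry or it abandons that industry.*

**Proof.** See Appendix A.

¹ Three features differ from Klimenko's model. Firms are long-lived and may change industries, which he notes is needed for a model of decentralized learning. Success has the same value in every industry. Finally, the government may place any number of firms in one industry, so that it can do whatever the market can.

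## 3. The government's targeting policy

An initial trial outside the favorite costs \(\delta_i\) in expected output. Its benefit is a better allocation of all \(M\) firms at the next date. After \(n\) trials in industry \(i\), the remaining uncertainty about that industry costs approximately \(\gamma_i/n\) per firm, where
\[
\gamma_i=\tfrac12E\big[Y_i(1-Y_i)f_i(Y_i)\big],\qquad Y_i=\max_{l\ne i}\tilde p_l. \tag{1}
\]
Minimizing \(\delta_in+\beta M\gamma_i/n\) gives \(n=\alpha_i\sqrt M\), with
\[
\alpha_i=\sqrt{\beta\gamma_i/\delta_i}. \tag{2}
\]
The next proposition shows that later opportunities to experiment do not change this calculation to first order. Write
\[
{\rm KL}(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}.
\]

**Proposition 1.** *Along any sequence of optimal policies with \(M\to\infty\), the number \(n_i\) of firms assigned to industry \(i\ge2\) at date 0 satisfies \(n_i/\sqrt M\to\alpha_i\). For every regular state \(p\),*
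\[
-\ln A^{\rm gov}(p)=(1+o(1))\,{\rm KL}(p_j,p_k)\times
\begin{cases}\alpha_k\sqrt M&\text{if }k\ne1,\\ M&\text{if }k=1.\end{cases} \tag{3}
\]

**Proof.** See Appendix A.

For example, with two industries whose priors are beta(2,1) and beta(1,1), we have \(\delta_2=1/6\), \(\gamma_2=1/12\) and \(\alpha_2=\sqrt{\beta/2}\).

The government's mistake has a simple form. The first trials in the best industry make it look slightly worse than the second best. The government is then so confident that it never tries the industry again.

## 4. Properties of decentralized experimentation

A family of networks has *subexponential growth* if there is one function \(\varphi\), with \(\ln\varphi(r)=o(r)\), such that \(|B(v,r)|\le\varphi(r)\) for all its members, all \(v\) and all \(r\). Connected subgraphs of a lattice of fixed dimension have this property.

**Proposition 2.** *(1) For every \(\varepsilon>0\) there is \(c=c(\varepsilon)>0\) such that, in every market,*
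\[
A^{\rm mkt}(p)\le2e^{-cD} \tag{4}
\]
*for all \(p\) outside a set of prior probability at most \(\varepsilon\). The set may depend on the market.*

*(2) For every subexponential growth bound \(\varphi\) and every regular state \(p\), there is \(c=c(p,\varphi)>0\) such that (4) holds in every market whose network satisfies that bound.*

**Proof.** See Appendix A.

A firm that is connected late has a fixed chance of settling in the best industry on the strength of its own experience. A path across the network therefore contains a number of such pioneers proportional to \(D\). For the industry to be abandoned, all of them must be talked out of it. This could happen through many early local accidents, through one late accident that reaches everyone, or through any mixture of the two. The proof bounds all these possibilities at once.²

One might expect the exponent to be of order \(M\), since there are \(M\) experimenters. This is so if everything is published, but partial publication can be much worse.

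**Proposition 3.** *(1) For every \(\Delta\in(0,1/2)\) there are constants \(C\) and \(M_0\) with the following property. Every connected network with \(M\ge M_0\) firms has an admissible reporting rule under which, in every equilibrium,*
\[
A^{\rm mkt}(p)\ge e^{-C(D+\ln M)} \tag{5}
\]
*for all regular \(p\in[\Delta,1-\Delta]^N\).*

*(2) Suppose instead that the messages give each connected firm the complete record of all choices and results, with a lag of \(D\) periods. For every regular \(p\) there are \(C,c>0\) such that \(A^{\rm mkt}(p)\le Ce^{-cM}\) on every connected network and in every equilibrium.*

**Proof.** See Appendix A.

The rule in part (1) is a truthful survey of the early results of a panel of firms, followed by publication of all subsequent results. The size of the panel and the date of the survey are both of order \(D+\ln M\). An unlucky panel can therefore outweigh any one firm's experience. All firms then follow the survey, and what they had learned privately is never revealed.

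Under subexponential growth \(M\le\varphi(D)\), so \(\ln M=o(D)\). On such networks, at every regular state, the smallest value of \(-\ln A^{\rm mkt}(p)\) over reporting rules and equilibria is exactly of order \(D\).

² The late connections in (R1) cannot simply be dropped. Arrange groups of about \(M^{1/4}\) firms along a line, linking each firm to its own and the adjacent groups. Let all \(\tau_v=0\), and report all choices and results that (R2) permits. Put \(\delta=\min_{i\ge2}\delta_i\) and suppose \(\beta/(1-\beta)<\delta/2\). No firm sacrifices more than \(\beta/(1-\beta)\) of current expected output. So nobody leaves industry 1 while all its posterior means exceed \(\bar p_1-\delta/2\). At date \(t\ge1\) each such mean rests on at least about \(tM^{1/4}\) results. If \(p_1>\bar p_1\), Hoeffding's inequality and a union bound show that, with probability tending to one, no other industry is ever tried. Yet \(D\) is of order \(M^{3/4}\).

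## 5. Long-run specialization under the two regimes

Define the relative reliability of the market by
\[
\Theta_M(p)=\frac{\ln A^{\rm mkt}(p)}{\ln A^{\rm gov}(p)},
\]
with \(\ln0=-\infty\). The market is less likely than the government to abandon the best industry exactly when \(\Theta_M(p)>1\). The main result of the paper follows.

**Proposition 4 (square-root law).** *Consider any sequence of connected networks with \(M\to\infty\) firms and diameters \(D_M\), and any sequence of optimal government policies.*

*(1) Suppose \(D_M/\sqrt M\to\infty\). For all admissible reporting rules and all equilibria, \(\Theta_M\to\infty\) in prior probability on the set of hidden states. If the networks have subexponential growth, then \(\Theta_M(p)\to\infty\) at every hidden state.*

*(2) Suppose \(D_M/\sqrt M\to0\). There are admissible reporting rules such that, for all equilibria, \(\Theta_M(p)\to0\) at every regular state. There are others such that, for all equilibria, \(\Theta_M(p)\to\infty\) at every hidden state.*

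**Proof.** By Proposition 1, \(-\ln A^{\rm gov}(p)/\sqrt M\) has a finite positive limit at every hidden state. It is therefore bounded in prior probability on these states. Both claims in (1) now follow from Proposition 2.

For (2), write \(C(\Delta)\) and \(M_0(\Delta)\) for the constants in Proposition 3(1). Since \(D_M+\ln M=o(\sqrt M)\), we can let \(\Delta_M\) decrease to zero so slowly that eventually \(M\ge M_0(\Delta_M)\) and
\[
C(\Delta_M)(D_M+\ln M)=o(\sqrt M).
\]
Every regular state eventually lies in \([\Delta_M,1-\Delta_M]^N\), so (3) and (5) give the first claim. Proposition 3(2) gives the second. \(\square\)

To illustrate, place the firms on a rectangular grid. If the ratio of its length to its width tends to infinity, however slowly, the market wins at every hidden state under every admissible rule. On a cubic lattice in three dimensions, or on a network of logarithmic diameter, a survey can make the government more reliable. The square grid lies on the boundary: the government's exponent and the market's worst-case exponent are both of order \(\sqrt M\).

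Three qualifications are in order. First, the market's advantage is established only for hidden comparative advantage. When the favorite really is best, the government's exponent is already of order \(M\). Second, the bounds are not uniform near ties between industries, so they do not rank the error probabilities averaged over the prior. Third, the criterion is the long-run pattern of specialization, as in Klimenko's conjecture. The government could reproduce any market outcome, so its expected discounted output is always at least as high. It accepts a larger risk of permanent error because reducing that risk is not worth the current output it would cost.

## 6. Conclusion

The case for decentralized discovery rests on the persistence of different views. This paper measures that persistence when firms are fully rational, some of them start in isolation, and news travels at a finite speed. The market's guaranteed reliability is governed by the time news takes to cross the economy. The government's reliability in finding a hidden advantage is governed by the size of its first experiment, which is of order \(\sqrt M\). Comparing the two gives the square-root law.

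Two questions remain open. When \(D\) is of order \(\sqrt M\), the ranking turns on constants, and I have computed the constant only for the government. Also, the lower bound for the market uses a national survey. If firms observe only their neighbors' industries, the market's exponent may be much larger than \(D\). It would be useful to know whether it is then of order \(M\) in every equilibrium.

## Appendix A

It is convenient to draw all results in advance on *tapes*, which are independent Bernoulli(\(p_i\)) sequences given \(p\). The government has one tape for each industry. In the market each firm has one for each industry. A trial reveals the next entry of the relevant tape.

Posterior means are denoted by \(m_i\). Optimal policies and equilibrium strategies are optimal after every history of positive probability. For interior \(p\), the same finite histories have positive probability under \(P\) and \(P_p\).

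Induction on \(t\) in (R2) gives the following *locality property*. The choices and results of firm \(v\) before date \(t\) are determined by the connection dates, noises, private randomizations and first \(t\) entries of each tape of the firms in \(B(v,t)\). Under \(P_p\) these data are independent across firms.

**Lemma A.1.** *(1) If an optimal policy assigns a firm to industry \(i\) at some history, then for every \(l\ne i\),*
\[
m_l-m_i\le\frac{\beta M}{1-\beta}E\big[(\tilde p_i-\tilde p_l)^+\mid\text{history}\big].
\]
*(2) Suppose that at date \(s\) a firm has received no message and knows that it will receive none before date \(T>s\), whatever it does. If it chooses \(i\) in equilibrium, then*
\[
m_i\ge(1-\beta)\max_lm_l-\beta^{T-s}.
\]

**Proof.** In both cases the posterior is a product of beta distributions. It suffices to consider \(l\) with \(m_l>m_i\). Draw \(p_i'\) independently from the posterior of \(\tilde p_i\) and deviate as follows. Run the original strategy, but make in \(l\) every trial that it prescribes for \(i\). Ignore the result of that trial, and feed the strategy a simulated Bernoulli(\(p_i'\)) result instead.

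Until a message arrives, the history fed to the strategy has its original joint distribution with \((\tilde p_h)_{h\ne i}\). The expected gain at such a date \(u\) is therefore \(E[x_u(\tilde p_l-\tilde p_i)]\), where \(x_u\) is the number of trials in \(i\) under the original strategy.

The current gain is at least \(m_l-m_i\). For the government, each later gain is at least \(-ME(\tilde p_i-\tilde p_l)^+\). For the firm, each later gain is at least \(-m_i\) before date \(T\) and at least \(-1\) from then on. The discounted total cannot be positive, which gives both claims. \(\square\)

For \(\varepsilon>0\), let \(\nu(\varepsilon)\) be the least positive integer with \(a_i/(a_i+b_i+\nu(\varepsilon))<(1-\beta)\varepsilon/2\) for all \(i\). Part (2) has the following consequence.

**(∗)** *In the situation of Lemma A.1(2), suppose \(\max_lm_l\ge\varepsilon\) and \(\beta^{T-s}\le(1-\beta)\varepsilon/2\). Then the firm does not choose an industry in which it has had \(\nu(\varepsilon)\) failures and no success.*

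**Lemma A.2.** *Let \(m_i\) be the posterior mean after \(n_i\) trials, and put \(r(n)=E\max_i\tilde p_i-E\max_im_i\). As \(\min_in_i\to\infty\),*
\[
r(n)=(1+o(1))\sum_i\gamma_i/n_i.
\]
*Conversely, \(r(n)\to0\) only if \(\min_in_i\to\infty\).*

**Proof.** Define \(h_{i,n_i}(z)=E(\tilde p_i-z)^+-E(m_i-z)^+\). Since \(m_i\) is a conditional expectation of \(\tilde p_i\),
\[
h_{i,n_i}(z)=E\big[|\tilde p_i-z|\,\mathbf 1\{\text{exactly one of }\tilde p_i,m_i\text{ exceeds }z\}\big].
\]
Substituting \(p_i=z+u/\sqrt{n_i}\) gives
\[
n_ih_{i,n_i}(z)=\int|u|\,f_i(z+u/\sqrt{n_i})\,q(u)\,du,
\]
where \(q(u)\) is the probability of the indicated event at that value of \(p_i\).

The posterior mean differs from the sample mean by at most \((a_i+b_i)/n_i\). Hoeffding's inequality thus gives \(q(u)\le2\exp(-2[(|u|-a_i-b_i)^+]^2)\). As \(f_i\) is bounded, \(n_ih_{i,n_i}\) is uniformly bounded. If \(n_i\to\infty\) and \(z\to y\in(0,1)\), the central limit theorem and dominated convergence give
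\[
n_ih_{i,n_i}(z)\to f_i(y)\int|u|\,\Phi\!\left(\frac{-|u|}{\sqrt{y(1-y)}}\right)du=\tfrac12y(1-y)f_i(y),
\]
where \(\Phi\) is the standard normal distribution function.

Put \(Z_i=\max(m_1,\ldots,m_{i-1},\tilde p_{i+1},\ldots,\tilde p_N)\), which is independent of \((\tilde p_i,m_i)\). Replacing \(\tilde p_i\) by \(m_i\) one coordinate at a time yields \(r(n)=\sum_iEh_{i,n_i}(Z_i)\). Since \(Z_i\to Y_i\) almost surely, bounded convergence proves the formula.

For the converse, Jensen's inequality gives \(r(n)\ge Eh_{i,n_i}(Y_i)\). This is positive for each fixed \(n_i\), because every posterior has full support. \(\square\)

For a given firm in a market, let \(\mathcal F_t\) be its information at date \(t\), including its current choice \(I_t\). Put
\[
m_i(t)=E[\tilde p_i\mid\mathcal F_t],\qquad m(t)=\max_im_i(t),\qquad g_t=m(t)-m_{I_t}(t).
\]
Thus \(g_t\) is the expected current output that the firm sacrifices. Let \(G=\sum_tg_t\) and \(\Gamma=(1-\beta)^{-2}\).

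**Lemma A.3.** *In every market, \(E[e^{G/(2\Gamma)}\mid\tau_v]\le2\) for every firm \(v\).*

**Proof.** The first-moment bound below is of the kind proved by Rosenberg, Solan and Vieille (2010). The passage to higher moments is the standard argument of Khas'minskii.

The firm could remain forever in an industry attaining \(m(t)\). Optimality therefore implies
\[
g_t\le\sum_{u\ge1}\beta^uE[m(t+u)-m(t)\mid\mathcal F_t].
\]
For fixed \(u\), the sum of \(m(t+u)-m(t)\) over any interval of dates is at most \(u\). Hence, for every \(s\),
\[
E\Big[\sum_{t\ge s}g_t\,\Big|\,\mathcal F_s\Big]\le\sum_{u\ge1}u\beta^u\le\Gamma.
\]
Now \(G^n\le n!\sum_{t_1\le\cdots\le t_n}g_{t_1}\cdots g_{t_n}\). Conditioning successively, starting from the last index, gives \(E[G^n\mid\tau_v]\le n!\,\Gamma^n\). Summing the exponential series proves the claim. \(\square\)

The next lemma converts bounds under the prior into bounds at a given state. Fudenberg and He (2026) make such a conversion for a single patient learner by a different argument.

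**Lemma A.4.** *Let \(p\in[2\Delta,1-2\Delta]^N\) and \(n\ge4/\Delta^2\), and put \(\mathcal C=\{p':\|p'-p\|_\infty\le n^{-1/2}\}\). Suppose an event \(F\) depends on at most \(n\) specified tape entries per industry, and otherwise only on variables independent of the state and the tapes. Then*
\[
P_p(F)^2\le C(\Delta)\,n^{N/2}\,P(F,\ \tilde p\in\mathcal C).
\]
*The same holds conditionally on any event determined by the connection dates.*

**Proof.** Let \(p'\in\mathcal C\). For one entry in industry \(i\), the likelihood ratio of \(p\) to \(p'\) has second moment
\[
1+\frac{(p_i-p_i')^2}{p_i'(1-p_i')}\le1+\frac1{n\Delta^2}
\]
under \(p'\). By the Cauchy–Schwarz inequality, \(P_p(F)^2\le e^{N/\Delta^2}P_{p'}(F)\). Integrate over \(\mathcal C\), whose prior probability is at least \(c(\Delta)n^{-N/2}\). Conditioning on connection dates changes neither the likelihood ratio nor the prior. \(\square\)

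**Proof of Lemma 1.** Suppose the government uses both \(i\) and \(l\) infinitely often, where \(p_l>p_i\). Almost surely both posteriors converge to point masses at the true values. This contradicts Lemma A.1(1).

For the market I use the imitation argument of Rosenberg, Solan and Vieille (2009). Let \(\mathcal F^v_\infty\) be the limiting information of firm \(v\), and put \(X_v=\max_iE[\tilde p_i\mid\mathcal F_\infty^v]\). Lemma A.3 gives \(g_t\to0\) almost surely. If \(v\) chooses \(i\) infinitely often, it learns \(\tilde p_i\), so \(\tilde p_i=X_v\). The coordinates of \(\tilde p\) are almost surely distinct, so \(v\) eventually remains in one industry.

By (R3), firm \(v\) learns the final industry of each neighbor \(w\). Thus \(E[X_w\mid\mathcal F^v_\infty]\le X_v\), and the same holds with \(v\) and \(w\) exchanged. Taking expectations shows that both inequalities are almost sure equalities. Consequently \(EX_vX_w=EX_v^2=EX_w^2\), so \(X_v=X_w\) almost surely. The network is connected, so all final industries coincide. \(\square\)

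**Proof of Proposition 1.** (I) *The first allocation.* Measure a policy's loss against the benchmark of using industry 1 at date 0 and the best industry thereafter. The loss is
\[
L=\sum_{i\ge2}\delta_in_i+\sum_{t\ge1}\beta^t\ell_t,
\]
where \(\ell_t\ge0\) is the expected shortfall from full-information output at date \(t\). Every policy satisfies \(\ell_1\ge Mr(n)\).

Fix \(K>1\) and consider the following policy for large \(M\).

- At date 0, assign \(\lceil\alpha_i\sqrt M\rceil\) firms to each \(i\ge2\) and the rest to industry 1.
- At date 1, shortlist the industries whose posterior mean is within \(K^{-2}\) of the highest. Give each of them \(\lceil K\sqrt M\rceil\) test firms, and assign the rest to the leader.
- From date 2 on, use only the shortlisted industry with the highest \(m_i'\), where \(m_i'\) is the posterior mean computed from the prior and the date-1 test results alone.

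For this policy \(\ell_1\le Mr(n)+N\lceil K\sqrt M\rceil K^{-2}\). By Hoeffding's inequality, the best industry misses the shortlist with probability \(o(1/M)\).

Imagine that test results are also drawn for the industries not shortlisted, so that every \(m_i'\) is defined. If the best industry is shortlisted, the shortfall per firm at each date \(t\ge2\) is at most
\[
\sum_{i\ne l}(\tilde p_i-\tilde p_l)^+\mathbf 1\{m_l'\ge m_i'\}.
\]
Each term has expectation at most \(E\max(\tilde p_i,\tilde p_l)-E\max(m_i',m_l')\). This is \(O(1/(K\sqrt M))\) by Lemma A.2 for two industries.

Since \(\beta\gamma_i/\alpha_i=\delta_i\alpha_i\), Lemma A.2 shows that this policy has \(\limsup L/\sqrt M\le2\sum_{i\ge2}\delta_i\alpha_i+O(1/K)\). Letting \(K\to\infty\), we find that optimal policies satisfy
\[
\limsup L/\sqrt M\le2\sum_{i\ge2}\delta_i\alpha_i. \tag{A.1}
\]

For optimal policies, (A.1) forces \(r(n)\to0\), and hence \(\min_in_i\to\infty\). With \(x_i=n_i/\sqrt M\), Lemma A.2 now gives
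\[
\frac L{\sqrt M}\ge(1-o(1))\sum_{i\ge2}\delta_i\Big(2\alpha_i+\frac{(x_i-\alpha_i)^2}{x_i}\Big).
\]
Comparison with (A.1) proves that \(x_i\to\alpha_i\), and so \(n_1/M\to1\). If an optimal policy randomizes at date 0, every allocation it uses is optimal. The convergence is uniform over these allocations, so we may condition on one of them.

(II) *Later allocations.* A beta(\(a,b\)) variable \(X\) satisfies \(P(|X-EX|\ge x)\le2e^{-2(a+b)x^2}\) (Marchal and Arbel, 2017). By (I), every posterior after date 0 has \(a+b\ge c\sqrt M\).

Fix \(\varepsilon>0\). If \(m_l-m_i\ge\varepsilon\), the posterior expectation of \((\tilde p_i-\tilde p_l)^+\) is at most \(4e^{-c\varepsilon^2\sqrt M/2}\). For large \(M\), Lemma A.1(1) therefore gives, at every date \(t\ge1\),
\[
\text{industry }i\text{ is used only if }m_i>\max_lm_l-\varepsilon. \tag{A.2}
\]

(III) *The probability of abandonment.* Fix a regular \(p\), and take \(\varepsilon\) with \(3\varepsilon<p_j\) and \(p_j+2\varepsilon<p_k\).

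Suppose \(k\) is abandoned after a total of \(n\ge n_k\) trials. Some other industry is used infinitely often, and its posterior mean almost surely converges to a value at most \(p_j\). By (A.2), the final posterior mean of \(k\) is at most \(p_j+\varepsilon\). For large \(M\), the first \(n\) entries of tape \(k\) then average at most \(p_j+2\varepsilon\). Chernoff's bound gives
\[
A^{\rm gov}(p)\le\sum_{n\ge n_k}e^{-n\,{\rm KL}(p_j+2\varepsilon,\,p_k)}.
\]

Conversely, suppose that the first \(n_k\) entries of tape \(k\) average at most \(p_j-3\varepsilon\). By Cramér's theorem this has probability \(\exp(-(1+o(1))n_k{\rm KL}(p_j-3\varepsilon,p_k))\). Suppose also that the posterior mean along tape \(j\) is at least \(p_j-\varepsilon\) at all sample sizes \(n\ge n_j\). This event is independent of the first and has probability tending to one. On their intersection, for large \(M\), (A.2) prevents any use of \(k\) after date 0.

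Letting \(M\to\infty\) and then \(\varepsilon\to0\) gives \(-\ln A^{\rm gov}(p)\sim n_k{\rm KL}(p_j,p_k)\). Together with (I), this is (3). \(\square\)

**Proof of Proposition 2.** Fix an industry \(k\) and a small \(\Delta>0\), and put
\[
U=U(k,\Delta)=\{p\in[\Delta,1-\Delta]^N:\ p_k\ge p_i+\Delta\text{ for all }i\ne k\}.
\]
Constants in this proof may depend on \(\Delta\). Let \(S_v(t)\) be the number of trials that firm \(v\) makes in \(k\) before date \(t\). Define the *reversal* event
\[
R_v(t)=\{S_v(t)\ge t/2,\ S_v(2t)<t\}.
\]

(I) *Reversals are unlikely.* I first show that there are \(C,\lambda>0\) such that, in every market,
\[
P(\tilde p\in U,\ R_v(t)\mid\tau_v)\le Ce^{-4\lambda t}. \tag{A.3}
\]
We may assume \(t\ge2N\). Put \(n=\lfloor t/(2N)\rfloor\) and \(\theta=\Delta/12\). Let \(Z\) be the event that, for some \(i\), the average of the first \(n\) entries of \(v\)'s tape \(i\) differs from \(\tilde p_i\) by more than \(\theta\). Let \(Z^*\) be the event that \(\sup_sP(Z\mid\mathcal F_s)>\theta\).

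Hoeffding's inequality, Doob's maximal inequality and Lemma A.3 give
\[
P\big(Z\cup Z^*\cup\{G\ge n\Delta/2\}\mid\tau_v\big)\le2N(1+\theta^{-1})e^{-2n\theta^2}+2e^{-n\Delta/(4\Gamma)}.
\]

Suppose that none of these three events occurs and that \(\tilde p\in U\). Once \(v\) has made \(n\) trials in \(i\), it knows the corresponding tape average. Its posterior mean is then within \(\theta+P(Z\mid\mathcal F_s)\le2\theta\) of that average, and hence within \(3\theta\) of \(\tilde p_i\).

Consequently, after \(n\) trials in both \(k\) and \(i\), each further trial in \(i\) adds at least \(\Delta-6\theta=\Delta/2\) to \(G\). There are fewer than \(n\) such trials in total. After its \(n\)th trial in \(k\), the firm therefore makes fewer than \((N-1)n+n\le t/2\) trials elsewhere.

But \(R_v(t)\) requires at least \(n\) trials in \(k\) before date \(t\), and more than \(t/2\) trials elsewhere during \([t,2t)\). So \(R_v(t)\) does not occur, which proves (A.3).

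(II) *Pioneers.* Choose \(\varepsilon_0>0\) so that, whenever \(p_k\ge\Delta\), the posterior mean along a tape for \(k\) stays at least \(\varepsilon_0\) forever with probability at least \(1/2\). This is possible by the strong law at \(p_k=\Delta\) and a monotone coupling. Put \(\nu=\nu(\varepsilon_0)\). Let \(t_0\ge2N\nu\) be any integer with \(\beta^{t_0}\le(1-\beta)\varepsilon_0/2\).

Call \(v\) a *pioneer* if the following three conditions hold:

- \(\tau_v\ge2t_0\);
- the posterior mean along its tape \(k\) stays at least \(\varepsilon_0\);
- each of its other tapes begins with \(\nu\) failures.

For \(p\in U\), firms are pioneers independently, each with probability at least \(\eta\rho\), where
\[
\eta=P(\tau_v\ge2t_0)>0,\qquad\rho=\tfrac12\Delta^{(N-1)\nu}.
\]
Note that \(\rho\) does not depend on \(t_0\). By (∗), a pioneer makes at most \(\nu\) trials in each industry \(i\ne k\) before date \(t_0\). Hence \(S_v(t_0)\ge t_0/2\).

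(III) *The covering argument.* Fix \(p\in U\) and a shortest path \(\Pi\) with \(D+1\) vertices. Put
\[
x=\eta\rho(D+1)/18,\qquad\mathcal T=\{t_0,2t_0,4t_0,\ldots\},\qquad R'_v(t)=R_v(t)\cap\{\tau_v\ge2t_0\}.
\]
By Chernoff's bound, \(\Pi\) contains at least \(9x\) pioneers, except with probability at most \(e^{-\eta\rho(D+1)/8}\).

Suppose that it does and that \(k\) is abandoned. Each pioneer \(v\) has \(S_v(t_0)\ge t_0/2\), while \(S_v\) is bounded. Hence \(R'_v(t_v)\) occurs for some \(t_v\in\mathcal T\).

Go through the pioneers on \(\Pi\) in decreasing order of \(t_v\). Retain \(v\) if \(B(v,2t_v)\) is disjoint from the balls of those already retained. Every pioneer on \(\Pi\) is then within distance \(4t_v\) of some retained \(v\). Since \(\Pi\) is a shortest path, at most \(8t_v+1\le9t_v\) of its vertices are that close to \(v\). The retained values of \(t_v\) therefore sum to at least \(x\).

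We have found a finite family of pairs \((v,t)\in\Pi\times\mathcal T\) whose balls \(B(v,2t)\) are disjoint, whose values of \(t\) sum to at least \(x\), and whose events \(R'_v(t)\) all occur. For any fixed family with disjoint balls, these events are independent under \(P_p\) by locality. If its values of \(t\) sum to at least \(x\), their joint probability is at most
\[
e^{-\lambda x}\prod_{(v,t)}e^{\lambda t}P_p(R'_v(t)).
\]
Sum over all finite families and use \(1+y\le e^y\). This gives
\[
A^{\rm mkt}(p)\le e^{-\eta\rho(D+1)/8}+e^{-\lambda x+W(p)},\qquad
W(p)=\sum_{v\in\Pi}\sum_{t\in\mathcal T}e^{\lambda t}P_p(R'_v(t)). \tag{A.4}
\]
Thus (4) holds, with \(c=\eta\rho\min(1/8,\lambda/36)\), whenever
\[
W(p)\le\lambda x/2=\lambda\eta\rho(D+1)/36. \tag{A.5}
\]

(IV) *Arbitrary networks.* By (A.3),
\[
E[W(\tilde p)\mathbf 1\{\tilde p\in U\}]\le(D+1)\,\eta\,C\sum_{t\ge t_0}e^{-3\lambda t}.
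\]
By Markov's inequality, the states in \(U\) that violate (A.5) have prior probability at most
\[
\frac{36C}{\lambda\rho}\sum_{t\ge t_0}e^{-3\lambda t}.
\]
The factor \(\eta\) has cancelled, so this bound tends to zero as \(t_0\to\infty\), uniformly over markets.

First choose \(\Delta\) so that the union of the sets \(U(k,\Delta)\) has prior probability at least \(1-\varepsilon/2\). Then choose \(t_0\) so that the last bound is at most \(\varepsilon/(2N)\) for each \(k\). This proves part (1).

(V) *Subexponential growth.* Given a regular \(p\), choose \(\Delta\) with \(p\in U(k,2\Delta)\). By locality, \(R_v(t)\) depends on at most \(n_t=\max(2t\varphi(2t),4/\Delta^2)\) tape entries per industry. The corresponding cube in Lemma A.4 lies in \(U(k,\Delta)\). That lemma and (A.3) give
\[
P_p(R_v(t)\mid\tau_v\ge2t_0)\le C'n_t^{N/4}e^{-2\lambda t},
\]
where \(C'\) does not depend on \(t_0\). Therefore
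\[
W(p)\le(D+1)\,\eta\,C'\sum_{t\ge t_0}n_t^{N/4}e^{-\lambda t}.
\]
The series converges because \(\ln n_t=o(t)\). So (A.5) holds for a large enough \(t_0\), chosen independently of the market. This proves part (2). \(\square\)

**Proof of Proposition 3.** (I) *The survey.* Fix an integer \(Q>32N/((1-\beta)\Delta)\), and define
\[
\varepsilon_1=\min_i\frac{a_i}{a_i+b_i+Q},\qquad T_1=N\nu(\varepsilon_1)+1,
\]
\[
\varepsilon_2=\min_i\frac{a_i}{a_i+b_i+T_1},\qquad T_2=2\big(T_1+N\nu(\varepsilon_2)\big).
\]
By (R1) there is \(K\) such that \(M\,P(\tau_v>K\ln M)\le1/2\) for large \(M\). Put
\[
H=D+\lceil K\ln M\rceil,\qquad T=T_2+H.
\]
Take \(M_0\) so large that, for \(M\ge M_0\), we also have
\[
\max\{T_2,\ \max_i(a_i+b_i)\}\le H\le2M,\qquad\beta^H\le(1-\beta)\min(\varepsilon_1,\varepsilon_2)/2.
\]

Fix a panel of \(\lceil H/2\rceil\) firms. The reporting rule is as follows.

- No message is sent before date \(T\).
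- At date \(T\), publish the panel's choices and results for dates before \(T_2\), and announce whether all firms are connected.
- At each date \(t\ge T+D\), publish all choices and results of date \(t-D\).

A firm connected after date \(T\) receives the earlier publications when it is connected. This rule is admissible.

(II) *A misleading survey.* Fix a regular \(p\in[\Delta,1-\Delta]^N\), with second-best industry \(j\). Call the survey *misleading* if all firms are connected by date \(T\) and every panel firm has the following results. Before date \(T_1\), all its trials fail. During \([T_1,T_2)\), its trials succeed if and only if they are in \(j\). Whatever the strategies, this event has probability at least \(\frac12\Delta^{T_2\lceil H/2\rceil}\).

On this event each panel firm tries every industry at least \(Q\) times before \(T_1\). Otherwise its highest posterior mean would be at least \(\varepsilon_1\) throughout that phase. By (∗), it could then make at most \(N\nu(\varepsilon_1)<T_1\) trials in the phase, which is impossible.

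Also, a panel firm's posterior mean for \(j\) is at least \(\varepsilon_2\) at all dates before \(T_2\). By (∗), it tries each other industry at most \(\nu(\varepsilon_2)\) times. It thus has at least \(T_2-T_1-N\nu(\varepsilon_2)=T_2/2\) successes in \(j\).

A misleading survey therefore reports at least \(QH/2\) trials in every industry. It reports no success outside \(j\), and a success frequency of at least \(1/2\) in \(j\).

(III) *The herd.* Call the public record at date \(t\ge T\) *favorable to \(j\)* if the following conditions hold:

- the survey is misleading;
- all published choices from date \(T\) onward are \(j\);
- the corresponding results, ordered by date and then by firm, have success frequency at least \(\Delta/2\) in every initial segment.

I claim that, after such a record, every firm chooses \(j\) at every private history of positive probability.

Proceed by induction on \(t\). The earlier records were also favorable, so all choices since date \(T\) were \(j\) regardless of private histories. These choices convey no information. Before \(T\), each firm acted on its own data alone. A firm's posterior is therefore the product of beta distributions obtained from the published results and its own.

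At most \(T+D\le3H\) of its own results are unpublished. If \(n\ge QH/2\ge4H\) is the number of published trials in \(j\), then
\[
m_i\le\frac{4H}{QH/2}=\frac8Q\quad(i\ne j),\qquad m_j\ge\frac{n\Delta/2}{n+4H}\ge\frac\Delta4.
\]
Suppose the firm chooses \(i\ne j\). Switching to \(j\) forever gains \(m_j-m_i\) now. At each later date it loses at most \(\sum_{l\ne j}m_l\) in expectation, because \(\max_l\tilde p_l-\tilde p_j\le\sum_{l\ne j}\tilde p_l\). The total gain is at least
\[
m_j-\frac1{1-\beta}\sum_{l\ne j}m_l\ge\frac\Delta4-\frac{8N}{(1-\beta)Q}>0.
\]
This contradicts equilibrium and proves the claim.

The results in \(j\) from date \(T\) onward, in the stated order, come from a Bernoulli(\(p_j\)) sequence independent of the past. All its initial averages are at least \(\Delta/2\) with probability at least some \(\pi(\Delta)>0\). To see this, require a long initial run of successes and apply the strong law and a monotone coupling.

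On that event a misleading survey keeps the record favorable forever, and \(k\) is never tried from date \(T\) on. Hence
\[
A^{\rm mkt}(p)\ge\tfrac12\pi(\Delta)\Delta^{T_2\lceil H/2\rceil},
\]
which proves (5).

(IV) *Complete publication.* Fix a regular \(p\), and define pioneers as in step (II) of the proof of Proposition 2. Except with probability \(e^{-\eta\rho M/8}\), at least \(\eta\rho M/2\) firms are pioneers, and each of them tries \(k\).

Under complete publication, each published choice depends only on published results and on variables independent of the state. A firm's posterior is therefore the beta posterior computed from the results it has seen. Order all trials in each industry by date and then by firm. Their results come from an independent Bernoulli sequence. A connected firm sees an initial segment of this sequence and at most \(D\) further entries.

Suppose \(k\) is abandoned and the posterior mean based on all its trials exceeds \(p_j\). Fix a firm. Its posterior mean for \(k\) eventually equals that value. Its posterior mean for any industry it uses infinitely often almost surely converges to at most \(p_j\). Thus \(\liminf_tg_t>0\).

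On the other hand, Lemmas A.3 and A.4 give, for large \(t\),
\[
P_p\big(g_0+\cdots+g_{t-1}\ge\sqrt t\big)\le C(Mt)^{N/4}e^{-\sqrt t/(4\Gamma)}.
\]
These bounds are summable in \(t\), so \(\liminf_tg_t>0\) has \(P_p\)-probability zero by the Borel–Cantelli lemma.

Apart from a null event, abandonment therefore requires one of two things. Either there are fewer than \(\eta\rho M/2\) pioneers, or the posterior mean of \(k\) is at most \(p_j\) after some number \(n\ge\eta\rho M/2\) of trials. Hoeffding's inequality, summed over \(n\), bounds the probability of the latter by \(Ce^{-cM}\). This proves part (2). \(\square\)
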